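\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the separation between two-layer neural networks and linear methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Long (2022) characterized the Kolmogorov width of two-layer neural networks by the eigenvalue tails of a kernel, and showed that linear methods need exponentially many features to approximate ReLU$^\alpha$ neurons. We give short proofs for both parts. The lower bound for single neurons is obtained without computing any eigenvalue, from the Cauchy--Schwarz inequality and two one-dimensional integrals. It has the optimal power of the dimension and holds with high probability. The characterization reduces to counting half of one eigenspace. The original argument for it identifies two different orderings of the eigenvalues. We prove a stronger form of what that argument yields, and recover the printed inequality for every activation up to $(d/4)^{d-1}$ features and for ReLU$^\alpha$ with any number of features. A counterexample shows that the printed inequality cannot hold without some restriction.
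\end{abstract}

\noindent\textbf{Keywords:} Kolmogorov width, two-layer neural network, random features, Hermite expansion, curse of dimensionality

\section{Introduction}

A neural network adapts its features to the target, whereas a linear method fixes them in advance. In high dimensions this difference can cost exponentially many features \citep{barron1993}. \citet{wu2022} quantified the cost by a spectral analysis on the sphere. In this paper, we show that very little of that analysis is needed.

Let $d\ge2$ and let $\tau$ be the uniform distribution on $\bS^{d-1}$. Fix $r>0$ and a Borel activation $\sigma$ that is bounded on $[-r,r]$. Write $\sigma_{w,b}(x)=\sigma(w^Tx+b)$ and $\sigma_v=\sigma_{v,0}$. The class $\cN^r$ is the uniform closure of the networks
\[
\sum_i a_i\sigma_{w_i,b_i},\qquad \sum_i|a_i|\le1,\quad \|w_i\|_2+|b_i|\le r .
\]
With $D(f,V)=\inf_{g\in V}\|f-g\|^2$, its (squared) Kolmogorov width in $L^2(\tau)$ is
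\[
\omega_m(\cN^r)=\inf_{\dim V\le m}\ \sup_{f\in\cN^r}D(f,V).
\]
For $\gamma\ge0$, let $K_{\gamma,b}$ be the integral operator with kernel $\EE_{v\sim\tau}[\sigma_{\gamma v,b}(x)\sigma_{\gamma v,b}(x')]$. Let $\Lambda^{(\gamma,b)}(m)$ be the sum of all but its $m$ largest eigenvalues, and put
\[
\Lambda_r(m)=\sup_{\gamma+|b|\le r}\Lambda^{(\gamma,b)}(m),\qquad
q(d,L)=\sup_{k\ge1}\frac{L(k)}{L((d+1)k)},
\]
where $L$ is any positive non-increasing sequence. The main result of \citet{wu2022} has two parts.
\begin{enumerate}
\item[(1)] \emph{The characterization} (their Theorem 10):
\begin{equation}\label{eq:char}
\Lambda_r(m)\le\omega_m(\cN^r)\lesssim q(d,\Lambda_r)\,\Lambda_r(m).
\end{equation}
\item[(2)] \emph{The separation} (their Theorem 6): for $\sigma(t)=t_+^\alpha$ and $\dim V\le m$,
\begin{equation}\label{eq:sep}
\EE_{v\sim\tau}D(\sigma_v,V)\ge C(1/d,\alpha)\,m^{-\frac{2\alpha+1}{d-1}},
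\end{equation}
where $C(1/d,\alpha)$ is polynomial in $1/d$. If $V$ is spanned by rotation-invariant random features, the same bound holds for each fixed $v$, in expectation over the features. If moreover $m\le2^d$, the error is at least $C(1/d,\alpha)$ with probability at least $C(1/d,\alpha)$.
\end{enumerate}

\subsection{Overview of our contributions}

\begin{itemize}
\item Theorem \ref{thm:neuron} contains all of (2). The original proof diagonalizes the kernel in spherical harmonics, imports the Gamma-function formula for the eigenvalues from \citet{bach2017}, and compares eigenvalues with multiplicities through Stirling's formula in two parameters. We use none of these steps. We pass to Gaussian inputs and discard the low-degree part of each neuron. The remaining parts are almost orthogonal, so a small subspace misses most of them. This gives $C(1/d,\alpha)=c_\alpha d^{-2\alpha-1/2}$, which is the optimal power of $d$, and it raises the probability to $1-2^{-d}$.

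\item Theorem \ref{thm:width} treats (1). The original proof of the upper bound lists the eigenvalues by degree, although $\Lambda_r$ lists them by size. It therefore establishes the upper bound with the degree-ordered tail $\bar\Lambda_r$ in place of $\Lambda_r$. We prove the stronger inequalities
\[
\Lambda_r(m)\le\omega_m(\cN^r)\le2\bar\Lambda_r(\lceil m/2\rceil)
\]
in a few lines, without Legendre polynomials, the addition formula, or a formula for the multiplicities. With one binomial estimate, the same argument gives \eqref{eq:char} as printed for every activation and every $m\le(d/4)^{d-1}$.
\end{itemize}

These two theorems are proved completely in the main text. Section \ref{sec:order} and the appendices serve a separate purpose, which is to determine what remains true of \eqref{eq:char} for larger $m$. It holds for ReLU$^\alpha$ with a constant depending on $\alpha$, and it is \emph{false} for a certain continuous activation. It holds for all activations and all $m$ once the supremum defining $\Lambda_r$ is extended to all weight distributions. We do not revisit the eigenvalue estimates of \citet{wu2022} for smooth activations.

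\subsection{Other related work}

\paragraph{Dimension arguments}
Lower bounds from nearly orthogonal targets appear in \citet{barron1993}, \citet{kamath2020} and \citet{hsu2021}; see \citet{hsu2025} for an exposition. Lemma \ref{lem:dim} is a version of this argument. \citet{siegel2024} obtained the sharp rate in $m$ for ReLU$^\alpha$ networks on Euclidean domains, without polynomial control of the constants in $d$. The hardness of a single neuron for random features was first proved, for bounded coefficients, by \citet{yehudai2019}.

\paragraph{Hermite expansions}
Ridge functions without low-degree Hermite components are nearly orthogonal. This fact is standard in statistical query lower bounds \citep{dks2017,dkkz2020,damian2022}, and we borrow it from there. The Hermite coefficients of ReLU are also well known \citep[e.g.,][]{dk2023}. Recently, \citet{bortolotto2026} combined Hermite tails with spherical moments to prove depth separation, and the preprint \citet{hidden2026} bounded the error of feature spans on single-index targets by applying the Funk--Hecke formula to each Hermite term. Our observation is that a single cut, at degree of order $d\,m^{2/(d-1)}$, already gives \eqref{eq:sep} with the optimal powers of both $m$ and $d$.

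\paragraph{Widths and eigenvalues}
The lower bound in \eqref{eq:char} is the averaging argument of \citet{ismagilov1968}. For the upper bound we keep the approximating spaces of \citet{wu2022}, and we also keep their symmetry argument for random features. Proposition \ref{pro:mix} uses the known semidefinite relaxation of widths \citep{varadarajan2007,neykov2025}, and we claim no novelty for it. A related converse to Ismagilov's bound is given by \citet{takhanov2026}.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $m\ge1$ and $\alpha\ge0$ are integers, and $t_+^0=1_{t>0}$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide absolute constants, and a subscript $\alpha$ allows dependence on $\alpha$. We write $P_V$ for the orthogonal projection onto $V$, and $\nu_d$ for the standard Gaussian measure on $\RR^d$. Squared distances in $L^2(\nu_d)$ are denoted by $D_\nu$.

\subsection{Hermite polynomials and spherical harmonics}

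Let $\phi$ be the standard normal density. The Hermite polynomials $h_j=(-1)^j\phi^{(j)}/(\sqrt{j!}\,\phi)$ form an orthonormal basis of $L^2(\nu_1)$. For unit vectors $v$ and $v'$, the function $h_j(v^Tz)$ is orthogonal in $L^2(\nu_d)$ to all polynomials of degree less than $j$, and
\begin{equation}\label{eq:hermite}
\EE_{z\sim\nu_d}\big[h_i(v^Tz)\,h_j(v'^Tz)\big]=\delta_{ij}\,(v^Tv')^j
\end{equation}
\citep[Section 11.2]{odonnell2014}.

The following facts are not used before Section \ref{sec:width}; see \citet{atkinson2012}. The space $L^2(\tau)$ is the orthogonal sum of the rotation-invariant spaces $\cY_n$ of spherical harmonics of degree $n$. An integral operator whose kernel depends only on $x^Tx'$ acts as a scalar on each $\cY_n$. Put $\Pi_n=\cY_0\oplus\dots\oplus\cY_n$, $N_n=\dim\cY_n$ and $M_n=\dim\Pi_n$. Then $M_0=1$ and, for $n\ge1$,
\begin{equation}\label{eq:dims}
N_n=\binom{n+d-2}{d-2}+\binom{n+d-3}{d-2},\qquad
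M_n=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1}.
\end{equation}

\section{A general result}

We begin with Gaussian inputs. For an arbitrary $\sigma=\sum_ja_jh_j\in L^2(\nu_1)$ and a real number $J$, let $T(J)=\sum_{j\ge J}a_j^2$.

\begin{proposition}[Hermite-tail lower bound]\label{pro:general}
Let $V\subset L^2(\nu_d)$ have dimension at most $m$. For $0<\delta<1$ and $J=d\,(4m/\delta^2)^{2/(d-1)}$,
\[
\PP_{v\sim\tau}\big\{D_\nu(\sigma_v,V)\ge T(J)/2\big\}\ge1-\delta .
\]
\end{proposition}

The proof uses two elementary inequalities.

\begin{lemma}\label{lem:dim}
Let $\psi,\psi'$ be i.i.d.\ unit vectors in a separable Hilbert space, and let $P$ be an orthogonal projection of rank at most $m$. Then $\EE\|P\psi\|^2\le(m\,\EE\langle\psi,\psi'\rangle^2)^{1/2}$.
\end{lemma}
\begin{proof}
With $C=\EE[\psi\otimes\psi]$, this is the Cauchy--Schwarz inequality $\tr(PC)\le(\tr P^2\cdot\tr C^2)^{1/2}$.
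\end{proof}

\begin{lemma}\label{lem:moment}
For $p\ge0$, we have $\EE_{v\sim\tau}|v_1|^p\le(1+p/d)^{-(d-1)/2}$.
\end{lemma}
\begin{proof}
The angle $\vartheta=\arccos|v_1|$ has density proportional to $\sin^{d-2}\vartheta$ on $[0,\pi/2]$. Substituting $u=\tan\vartheta$ gives
\[
\EE|v_1|^p=\frac{I(d+p)}{I(d)},\qquad I(s)=\int_0^\infty\frac{u^{d-2}\dd u}{(1+u^2)^{s/2}}
=s^{-\frac{d-1}2}\int_0^\infty\frac{u^{d-2}\dd u}{(1+u^2/s)^{s/2}}.
\]
The last integrand decreases in $s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:general}]
We may assume $T(J)>0$. Let $Q$ be the projection onto the orthogonal complement of the polynomials of degree less than $J$. Then $Q\sigma_v=\sum_{j\ge J}a_jh_j(v^T\cdot)$. By \eqref{eq:hermite}, the functions $\psi_v=Q\sigma_v/\sqrt{T(J)}$ are unit vectors with $|\langle\psi_v,\psi_{v'}\rangle|\le|v^Tv'|^J$. The two lemmas give
\[
\EE_v\|P_{QV}\psi_v\|^2\le\big(m\,\EE|v_1|^{2J}\big)^{1/2}\le\big(m\,(J/d)^{-(d-1)/2}\big)^{1/2}=\delta/2 .
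\]
By Markov's inequality, $\|P_{QV}\psi_v\|^2\le1/2$ with probability at least $1-\delta$. Since $Q$ is a contraction, on this event
\[
D_\nu(\sigma_v,V)\ge D_\nu(Q\sigma_v,QV)=T(J)\big(1-\|P_{QV}\psi_v\|^2\big)\ge T(J)/2.\qedhere
\]
\end{proof}

\section{Approximation of single neurons}

We return to the sphere. Random features $f_j(\cdot\,;W_j)\in L^2(\tau)$, $1\le j\le m$, are called \emph{rotation-invariant} if, for every orthogonal matrix $U$, we have $f_j(Ux;UW_j)=f_j(x;W_j)$ and $UW=(UW_1,\dots,UW_m)$ has the same law as $W=(W_1,\dots,W_m)$. Their span is denoted by $V_W$.

\begin{theorem}\label{thm:neuron}
Let $\sigma(t)=t_+^\alpha$. There is $c_\alpha>0$, depending only on $\alpha$, such that the following statements hold for $0<\delta<1$ and
\[
\varepsilon=c_\alpha\,d^{-2\alpha-1/2}\,(m/\delta^2)^{-\frac{2\alpha+1}{d-1}}.
\]
\begin{itemize}
\item For every $V\subset L^2(\tau)$ of dimension at most $m$, $\ \PP_{v\sim\tau}\{D(\sigma_v,V)\ge\varepsilon\}\ge1-\delta$.
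\item For rotation-invariant random features and every $v\in\bS^{d-1}$, $\ \PP_W\{D(\sigma_v,V_W)\ge\varepsilon\}\ge1-\delta$.
\end{itemize}
\end{theorem}

Taking $\delta=1/2$ gives \eqref{eq:sep} and its random feature version. Taking $\delta=2^{-d}$ shows that, for $m\le2^d$, the error is $\gtrsim_\alpha d^{-2\alpha-1/2}$ with probability at least $1-2^{-d}$. Thus all three assertions of \citet[Theorem 6]{wu2022} follow. As in their proof, $v$ is fixed before the features are drawn. This is necessary, because a feature can itself be a neuron.

\begin{proof}[Proof of Theorem \ref{thm:neuron}]
For $j=\alpha+1+2l$ with $l\ge0$, integration by parts gives
\[
\sqrt{j!}\,a_j=(-1)^j\int_0^\infty t^\alpha\phi^{(j)}(t)\dd t=\alpha!\,\phi^{(2l)}(0)=\frac{(-1)^l\alpha!\,(2l)!}{\sqrt{2\pi}\,2^l\,l!}.
\]
By induction, $4^{-l}\binom{2l}{l}\ge(4l+1)^{-1/2}$. Hence
\[
a_j^2=\frac{(\alpha!)^2}{2\pi}\cdot4^{-l}\binom{2l}{l}\cdot\frac{(2l)!}{j!}\gtrsim j^{-\alpha-3/2},
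\]
and summing over these $j$ yields $T(J)\gtrsim_\alpha J^{-\alpha-1/2}$ for $J\ge1$.

Extend each $f\in L^2(\tau)$ to $\RR^d$ by $\tilde f(z)=\|z\|_2^\alpha f(z/\|z\|_2)$. This linear map into $L^2(\nu_d)$ sends $\sigma_v$ to $\sigma_v$, and it multiplies all squared norms by
\[
\EE\|z\|_2^{2\alpha}=\prod_{i=0}^{\alpha-1}(d+2i)\le\alpha!\,d^\alpha .
\]
Apply Proposition \ref{pro:general} to the image $\tilde V$ of $V$. With probability at least $1-\delta$,
\[
D(\sigma_v,V)\ge\frac{T(J)}{2\,\alpha!\,d^\alpha}\gtrsim_\alpha d^{-2\alpha-1/2}(m/\delta^2)^{-\frac{2\alpha+1}{d-1}}.
\]
This is the first statement.

For random features, $D(\sigma_{Uv},V_{UW})=D(\sigma_v,V_W)$ for every orthogonal $U$, so the law of $D(\sigma_v,V_W)$ does not depend on $v$. We may therefore draw $v\sim\tau$ independently of $W$ and apply the first statement conditionally on $W$.
\end{proof}

\section{Kolmogorov widths of two-layer neural networks}\label{sec:width}

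Let $\sigma$ be general again. The operator $K_{\gamma,b}$ acts on $\cY_i$ as a scalar $\mu_i\ge0$. List its eigenvalues \emph{by degree}: first $N_0$ copies of $\mu_0$, then $N_1$ copies of $\mu_1$, and so on. Let $\bar\Lambda^{(\gamma,b)}(m)$ be the sum of all but the first $m$ entries, and let $\bar\Lambda_r(m)$ be its supremum over $\gamma+|b|\le r$.

\begin{theorem}\label{thm:width}
For every $m\ge1$,
\begin{equation}\label{eq:a}
\Lambda_r(m)\le\omega_m(\cN^r)\le2\bar\Lambda_r(\lceil m/2\rceil).
\end{equation}
If $m\le(d/4)^{d-1}$, then also
\begin{equation}\label{eq:b}
\omega_m(\cN^r)\le2\Lambda_r(\lceil m/(d+1)\rceil).
\end{equation}
\end{theorem}

\begin{proof}
For every finite-dimensional $V$,
\begin{equation}\label{eq:trace}
\EE_{v\sim\tau}D(\sigma_{\gamma v,b},V)=\tr\big((I-P_V)K_{\gamma,b}\big).
\end{equation}
By the variational principle for eigenvalues, the minimum of the right side over $\dim V\le m$ is $\Lambda^{(\gamma,b)}(m)$. A supremum is at least an average, so the lower bound follows.

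Choose $n$ with $M_n\le m<M_{n+1}$. Since $D(\cdot,\Pi_n)$ is convex, even and continuous, its supremum over $\cN^r$ equals its supremum over single neurons. Since $\Pi_n$ is rotation-invariant, $D(\sigma_{\gamma v,b},\Pi_n)$ equals its average over $v$. Thus \eqref{eq:trace} gives
\[
\omega_m(\cN^r)\le\sup_{\gamma+|b|\le r}\ \sum_{i>n}N_i\mu_i .
\]
It suffices to check that the tails in \eqref{eq:a} and \eqref{eq:b} contain at least half of the copies of each $\mu_i$ with $i>n$.

In \eqref{eq:a}, we delete the first $\lceil m/2\rceil\le M_{n+1}/2$ entries of the list. This removes at most half of the copies of $\mu_{n+1}$, which come last among the first $M_{n+1}$ entries, and nothing of higher degree.

In \eqref{eq:b}, put $s=(n+d)/(d-1)$. From \eqref{eq:dims} we get $s^{d-1}\le M_{n+1}\le sN_{n+1}$, and hence $N_{n+1}\ge m^{1-1/(d-1)}\ge4m/d$. Also $N_i\ge N_{n+1}\ge2$ for $i>n$. The total number of deleted eigenvalues is therefore $\lceil m/(d+1)\rceil\le\max(1,2m/d)\le N_i/2$.
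\end{proof}

If $L$ is positive and non-increasing and $(d+1)k\ge m$, then $L(k)\le q(d,L)L(m)$. Consequently \eqref{eq:b} gives \eqref{eq:char} with constant $2$ for $m\le(d/4)^{d-1}$. This range includes all $m\le2^d$ once $d\ge9$. In the same way, \eqref{eq:a} gives
\begin{equation}\label{eq:L}
\Lambda_r(m)\le\omega_m(\cN^r)\le2\,q(d,L)\,L(m)\qquad\text{for all $m$, whenever $L\ge\bar\Lambda_r$.}
\end{equation}
This is the statement that the argument of \citet{wu2022} establishes. It is also the one needed for their results on smooth activations, where the eigenvalues are estimated in degree order. If the two orderings agree, it contains \eqref{eq:char} for all $m$.

\subsection{Influence of the ordering of the eigenvalues}\label{sec:order}

In Appendix A.1 of \citet{wu2022}, the error $D(\sigma_v,\Pi_n)=\bar\Lambda^{(1,0)}(M_n)$ is equated with $\Lambda^{(1,0)}(M_n)$. The two orderings differ already for ReLU, where $\mu_3=0<\mu_4$. For ReLU$^\alpha$ the conclusion is nevertheless correct.

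\begin{proposition}\label{pro:relu}
Let $\sigma(t)=t_+^\alpha$. Then $\omega_m(\cN^r)\lesssim_\alpha q(d,\Lambda_r)\Lambda_r(m)$ for all $d$ and $m$. Moreover, for $m\ge6^{d-1}$,
\[
\Lambda_r(m)\sim_\alpha\omega_m(\cN^r)\sim_\alpha r^{2\alpha}d^{-2\alpha-1/2}m^{-\frac{2\alpha+1}{d-1}}.
\]
\end{proposition}

In particular, the powers of $m$ and $d$ in Theorem \ref{thm:neuron} are optimal. The proof is in Appendix \ref{app:relu}. For general activations, the restriction on $m$ cannot be dropped, even if the constant may depend on $\sigma$.

\begin{proposition}\label{pro:counter}
Let $d=3$ and $r=1$. There is a continuous activation such that $\Lambda_1(m)\sim m^{-3/2}$, so that $q(3,\Lambda_1)<\infty$, while $\sup_m\omega_m(\cN^1)/\Lambda_1(m)=\infty$.
\end{proposition}

The construction is in Appendix \ref{app:counter}. In it, each pair $(\gamma,b)$ needs only a few degrees, but different pairs need different ones. This suggests mixing the pairs. For a distribution $\pi$ on $\{\|w\|_2+|b|\le r\}$, let $\Lambda_\pi(m)$ be the sum of all but the $m$ largest eigenvalues of $K_\pi=\EE_\pi[\sigma_{w,b}\otimes\sigma_{w,b}]$. Put $\Lambda_r^*(m)=\sup_\pi\Lambda_\pi(m)$. With $\Lambda_r^*$ in place of $\Lambda_r$, the characterization \eqref{eq:char} holds without restriction.

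\begin{proposition}\label{pro:mix}
For every activation and every $m$, $\ \Lambda_r^*(m)\le\omega_m(\cN^r)\le2\Lambda_r^*(\lceil m/2\rceil)$.
\end{proposition}
\begin{proof}
The lower bound follows by averaging, as in \eqref{eq:trace}. For the upper bound we use the minimax theorem of \citet{kneser1952}: if $X$ is compact and convex, $Y$ is convex, and $F$ is affine in each variable and continuous in the first, then $\min_X\sup_YF=\sup_Y\min_XF$.

Let $k=\lceil m/2\rceil$. Take $X=\{S:0\le S\le I,\ \tr S\le k\}$ with the weak operator topology, let $Y$ consist of the finitely supported $\pi$, and set $F=\tr((I-S)K_\pi)$. We obtain $S\in X$ with $\langle f,(I-S)f\rangle\le\Lambda_r^*(k)$ for every neuron $f$. At most $2k-1\le m$ eigenvalues of $S$ exceed $1/2$, and the projection $P$ onto their eigenvectors satisfies $I-P\le2(I-S)$.
\end{proof}

\section{Conclusion}

The separation between ReLU$^\alpha$ networks and linear methods follows from the Hermite tail of the activation and one moment of the uniform distribution on the sphere. The spectral upper bound on the width follows from rotational invariance. For arbitrary activations and very large $m$, the spectra of the individual operators $K_{\gamma,b}$, listed by size, can underestimate the width. Listing by degree, or allowing all weight distributions, restores the upper bound.

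\appendix

\section{Proof of Proposition \ref{pro:relu}}\label{app:relu}

The spherical Laplacian satisfies $-\Delta=i(i+d-2)$ on $\cY_i$. Hence, for Lipschitz $F$,
\begin{equation}\label{eq:jackson}
D(F,\Pi_n)\le(n+1)^{-2}\|\nabla F\|^2.
\end{equation}
Let $E_{d,n}(f)=D(f(x_1),\Pi_n)$ on $\bS^{d-1}$. By symmetry, the best approximant is a polynomial in $x_1$. We have $|\nabla f(x_1)|^2=(1-x_1^2)f'(x_1)^2$, and the density $p_d$ of $x_1$ satisfies $(1-t^2)p_d(t)=\frac{d-1}{d}p_{d+2}(t)$. Applying \eqref{eq:jackson} to $f$ minus an arbitrary polynomial of degree at most $n$, we get
\begin{equation}\label{eq:rec}
E_{d,n}(f)\le(n+1)^{-2}E_{d+2,n-1}(f')\qquad(n\ge1).
\end{equation}

Next consider $1_{x_1>c}$. Replace its jump by a ramp of width $1/(n+1)$ that is linear in the angle $\arccos x_1$. This angle has density $\lesssim\sqrt d$. So the change has squared norm $\lesssim\sqrt d/(n+1)$, and the new function has $\|\nabla F\|^2\lesssim\sqrt d\,(n+1)$. By \eqref{eq:jackson}, $E_{d,n}(1_{t>c})\lesssim\sqrt d/(n+1)$ uniformly in $c$.

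Let $M_n\le m<M_{n+1}$. If $n\ge\alpha$, applying \eqref{eq:rec} $\alpha$ times to $(\gamma t+b)_+^\alpha$ gives
\[
\omega_m(\cN^r)\lesssim_\alpha r^{2\alpha}\sqrt d\,(n+1)^{-2\alpha-1}.
\]
If $n<\alpha$, the same bound follows from $\omega_m(\cN^r)\le r^{2\alpha}$. With $s=1+\frac{n+1}{d-1}$, formula \eqref{eq:dims} gives $m<2\binom{n+d}{d-1}\le(2es)^{d-1}$. As $2e<6$, it follows that $n+1\gtrsim d\,m^{1/(d-1)}$ whenever $m\ge6^{d-1}$. This proves the upper bound in the second assertion. The matching lower bound on $\Lambda_r(m)\ge r^{2\alpha}\Lambda^{(1,0)}(m)$ holds for all $m$, by Theorem \ref{thm:neuron} and \eqref{eq:trace}.

Since $q\ge1$, the first assertion follows for $m\ge6^{d-1}$, and \eqref{eq:b} gives it for $m\le(d/4)^{d-1}$. The remaining pairs $(d,m)$ have $d<24$ and are finite in number. For them, $\omega_m(\cN^r)\le r^{2\alpha}\lesssim_\alpha\Lambda_r(m)$. \qed

\section{Proof of Proposition \ref{pro:counter}}\label{app:counter}

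On $\bS^2$, the coordinate $x_1$ is uniform on $[-1,1]$, $N_j=2j+1$, and $-\Delta=j(j+1)$ on $\cY_j$. For an activation $f$ and $k\ge0$, write $\ell_k(f)=\Lambda_1(k)^{1/2}$ and $\kappa_k(f)=\omega_k(\cN^1)^{1/2}$. Both are absolutely homogeneous in $f$ and at most $\|f\|_\infty=\sup_{[-1,1]}|f|$. Adding approximating subspaces, and using \eqref{eq:trace} for $\ell$, we obtain
\begin{equation}\label{eq:sub}
\ell_{k+k'}(f+g)\le\ell_k(f)+\ell_{k'}(g),\qquad \kappa_{k+k'}(f+g)\le\kappa_k(f)+\kappa_{k'}(g).
\end{equation}
Fix once and for all a nonzero smooth $\chi$ supported in $[-1,1]$. For large $A$, let
\[
g(t)=\chi(At)\cos(A^2t),\qquad G_A=A^{-7/4}g.
\]

\begin{lemma}\label{lem:sparse}
For all $k\ge0$, $\ \ell_k(G_A)\lesssim(k+1)^{-3/4}$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. Fix $\gamma+|b|\le1$, and put $F(x)=g(\gamma x_1+b)$, $u=\gamma+1/A$ and $\lambda=A^4(\gamma^2-b^2)$. The function $F$ is supported where $|\gamma x_1+b|\le1/A$. This set has measure at most $2/(Au)$, and on it $|\gamma^2x_1^2-b^2|\le2u/A$. Since $g'=O(A^2)$ and $g''+A^4g=O(A^3)$,
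\[
(\Delta+\lambda)F=\gamma^2(1-x_1^2)(g''+A^4g)+A^4(\gamma^2x_1^2-b^2)g-2\gamma x_1g'=O(uA^3),
\]
where $g$ and its derivatives are evaluated at $\gamma x_1+b$. Therefore $\|F\|^2\lesssim1/(Au)$ and $\|(\Delta+\lambda)F\|^2\lesssim uA^5$.

For $H\ge1$, let $V$ be the sum of the spaces $\cY_j$ with $|j(j+1)-\lambda|\le H$. It is rotation-invariant, and $D(F,V)\lesssim uA^5/H^2$. If these degrees run from $j_1$ to $j_2$, then $j_2\le A^2\gamma+\sqrt H$ and
\[
\dim V=(j_2+1)^2-j_1^2\le2H+2j_2+1\le5H+2A^2u.
\]
For $k\ge10A^2u$, the choice $H=k/10$ gives $\Lambda^{(\gamma,b)}(k)\lesssim uA^5/k^2$ for the activation $g$. For smaller $k$, this bound follows from $\Lambda^{(\gamma,b)}(k)\le\|F\|^2\lesssim1/(Au)$. Both bounds thus hold for all $k\ge1$, and their weighted geometric mean gives
\[
\Lambda^{(\gamma,b)}(k)\lesssim(Au)^{-1/4}(uA^5/k^2)^{3/4}\lesssim A^{7/2}k^{-3/2}.\qedhere
\]
\end{proof}

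\begin{lemma}\label{lem:wide}
For all large $A$, there is an integer $m\sim A^{10/3}$ with $\kappa_{2m}(G_A)\gtrsim A^{1/4}m^{-3/4}$.
\end{lemma}
\begin{proof}
For the activation $g$, let $K=\int_{-1/2}^{1/2}K_{1/4,b}\dd b$. Averaging \eqref{eq:trace} over $b$ gives
\[
\kappa_{2m}(g)^2\ge\tr K-2m\|K\|_{\mathrm{op}},\qquad \tr K=\int_\RR g^2\sim A^{-1}.
\]
Let $P_j$ be the Legendre polynomial of degree $j$. By the Funk--Hecke formula \citep[Theorem 2.22]{atkinson2012} and Plancherel's theorem, the eigenvalue of $K$ on $\cY_j$ is
\[
\int_\RR\Big(\frac12\int_{-1}^1g(t/4+b)P_j(t)\dd t\Big)^2\dd b
=\frac1{2\pi}\int_\RR|\hat g(\xi)|^2\,|B_j(\xi/4)|^2\dd\xi,
\]
where $B_j(s)=\frac12\int_{-1}^1e^{ist}P_j(t)\dd t$. We have $|B_j|\le1$, and $|B_j(s)|=\sqrt{\pi/(2|s|)}\,|J_{j+1/2}(|s|)|$ in terms of Bessel functions \citep[Section 10.54]{olver2010}. \citet{landau2000} proved that $|J_\nu(s)|\le s^{-1/3}$ for all $\nu,s>0$. Hence $|B_j(s)|^2\lesssim|s|^{-5/3}$ uniformly in $j$, and the region $|\xi|\ge A^2/2$ contributes $O(A^{-10/3}\cdot A^{-1})$.

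In the region $|\xi|<A^2/2$, we have $|\hat g(\xi)|\le A^{-1}\sup_{|y|\ge A/2}|\hat\chi(y)|\lesssim A^{-4}$, so this region contributes $O(A^{-6})$. Thus $\|K\|_{\mathrm{op}}\lesssim A^{-13/3}$. For $m=\lfloor cA^{10/3}\rfloor$ with $c$ small, we get $\kappa_{2m}(G_A)\gtrsim A^{-9/4}\sim A^{1/4}m^{-3/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:counter}]
For large numbers $A_i$ to be chosen, let
\[
G=\sum_{i\ge1}2^{-i}G_{A_i},\qquad\sigma(t)=t_++\epsilon\,G(t).
\]
The series converges uniformly. Allotting $\lfloor2^{-i}k\rfloor$ dimensions to its $i$-th term, we get from \eqref{eq:sub} and Lemma \ref{lem:sparse} that
\[
\ell_k(G)\lesssim\sum_{i\ge1}2^{-i}(2^{-i}k)^{-3/4}\lesssim k^{-3/4}.
\]
By Proposition \ref{pro:relu} and monotonicity, $\ell_k(t_+)\sim\kappa_k(t_+)\sim k^{-3/4}$ for $k\ge1$. So \eqref{eq:sub} gives $\ell_k(\sigma)\lesssim k^{-3/4}$ and $\ell_k(\sigma)\ge\ell_{2k}(t_+)-\epsilon\,\ell_k(G)\gtrsim k^{-3/4}$, for a small $\epsilon\in(0,1)$ that does not depend on the $A_i$. This proves $\Lambda_1(k)\sim k^{-3/2}$.

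Let $f_i=t_++\epsilon\sum_{j\le i}2^{-j}G_{A_j}$, and suppose that $A_1,\dots,A_{i-1}$ have been chosen. The neurons of a smooth activation have uniformly bounded Laplacians, so approximation from $\Pi_n$ gives $\kappa_k=O(1/k)$ for such an activation. Hence $\kappa_k(f_{i-1})=O(k^{-3/4})$, with a constant independent of $A_i$. By \eqref{eq:sub},
\[
\kappa_m(f_i)\ge\epsilon\,2^{-i}\kappa_{2m}(G_{A_i})-\kappa_m(f_{i-1}).
\]
By Lemma \ref{lem:wide}, we can take $A_i$ so large that $\kappa_{m_i}(f_i)\ge2i\,m_i^{-3/4}$ for some $m_i$, and also $\|G_{A_i}\|_\infty\le m_j^{-3/4}$ for all $j<i$. These choices ensure $\|\sigma-f_i\|_\infty\le m_i^{-3/4}$. Therefore $\kappa_{m_i}(\sigma)\ge i\,m_i^{-3/4}$, that is, $\omega_{m_i}(\cN^1)\gtrsim i^2\Lambda_1(m_i)$ for every $i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.25634(2026)]{hidden2026}
Learning a hidden index beyond input-aware feature spans. Preprint, arXiv:2612.25634, 2026.

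\bibitem[Atkinson and Han(2012)]{atkinson2012}
K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[Bach(2017)]{bach2017}
F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Barron(1993)]{barron1993}
A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem[Bortolotto et al.(2026)]{bortolotto2026}
C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

\bibitem[Damian et al.(2022)]{damian2022}
A. Damian, J. D. Lee, and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022.

\bibitem[Diakonikolas and Kane(2023)]{dk2023}
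I. Diakonikolas and D. M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840, 2023.

\bibitem[Diakonikolas et al.(2017)]{dks2017}
I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[Diakonikolas et al.(2020)]{dkkz2020}
I. Diakonikolas, D. M. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In \emph{COLT}, 2020.

\bibitem[Hsu(2025)]{hsu2025}
D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

\bibitem[Hsu et al.(2021)]{hsu2021}
D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.

\bibitem[Ismagilov(1968)]{ismagilov1968}
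R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. \emph{Functional Analysis and Its Applications}, 2(2):125--132, 1968.

\bibitem[Kamath et al.(2020)]{kamath2020}
P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Kneser(1952)]{kneser1952}
H. Kneser. Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris}, 234:2418--2420, 1952.

\bibitem[Landau(2000)]{landau2000}
L. J. Landau. Bessel functions: Monotonicity and bounds. \emph{Journal of the London Mathematical Society}, 61(1):197--215, 2000.

\bibitem[Neykov(2025)]{neykov2025}
M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714, 2025.

\bibitem[O'Donnell(2014)]{odonnell2014}
R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

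\bibitem[Olver et al.(2010)]{olver2010}
F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem[Siegel and Xu(2024)]{siegel2024}
J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.

\bibitem[Takhanov(2026)]{takhanov2026}
R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.

\bibitem[Varadarajan et al.(2007)]{varadarajan2007}
K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. \emph{SIAM Journal on Computing}, 36(6), 2007.

\bibitem[Wu and Long(2022)]{wu2022}
L. Wu and J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.04964.

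\bibitem[Yehudai and Shamir(2019)]{yehudai2019}
G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
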